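# Staying Fresh Under an Unknown Staleness Penalty Using Harmonic Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

To schedule its downloads, a crawler must decide how much it costs to be $n$ changes behind a page. We ask whether one schedule can be nearly optimal for many such penalties at once. We prove that the schedule minimizing the harmonic penalty of Kolobov, Peres, Lu and Horvitz is within a factor $4/3$ of optimal for every penalty under which the $n$-th missed change costs at most $1/n$ of the first. The factor becomes $2$ if some sources announce their changes. Both constants are sharp, for memoryless policies and for unrestricted adaptive ones. Up to constant factors, no other concave penalty has this property. Harmonic growth is also the limit for any scheduler: for concave penalties whose $n$-th increment may be as large as $A/n$, the best possible factor is $(1+o(1))\ln A/\ln\ln A$, and a near-linear-time algorithm attains it.

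## 1. Introduction

A search engine or other *tracker* keeps copies of remote sources and refreshes them by *crawling*. With limited bandwidth, it has to trade one source's staleness against another's. The usual approach fixes a penalty $C(n)$ for being $n$ changes behind a source and minimizes its long-run weighted average. Change rates can be estimated from crawl logs, but the penalty cannot. It is a modeling decision, and different decisions give very different schedules. The *binary* penalty $\mathbb 1_{n>0}$ may abandon rapidly changing sources altogether (Cho & Garcia-Molina, 2003; Azar et al., 2018), while the linear penalty favors them.

Kolobov et al. (2019a) introduced the *harmonic* penalty $H(n)=1+\frac12+\dots+\frac1n$ because it starves no source and is easy to optimize. Their experiments showed a further benefit: the harmonic optimum was nearly optimal for binary staleness too, although the converse failed. To our knowledge, this observation has no theoretical explanation, and no worst-case guarantee of this kind is known. Is it a feature of their dataset or of the harmonic numbers? More generally, *which penalties can one schedule serve simultaneously?*

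We find that harmonic growth is exactly the boundary. Our contributions are the following:

- We prove that the harmonic optimum is a $4/3$-approximation for all penalties with $C(1)=1$ and $0\le C(n)-C(n-1)\le 1/n$. The constant is sharp. The bound allows a different penalty for each source and general convex rate constraints, such as per-host limits.

- We show that the sharp constant is $2$ when the tracker is notified of changes at some sources.

- We prove a converse: a concave penalty whose memoryless optimum has any such constant-factor guarantee must have increments $\Theta(1/n)$.

- We show that no scheduler has a constant-factor guarantee for concave penalties under a faster-growing envelope. We determine the best factor up to $1+o(1)$ and give an algorithm that attains it.

## 2. Problem formalization

We use the model of Kolobov et al. (2019a), with known parameters.

**Sources and changes.** Each source $w$ in a finite set $W$ has importance $\mu_w>0$ and changes according to a Poisson process of rate $\Delta_w>0$. These processes are independent. Let $N_w(t)$ be the number of changes at $w$ since its last crawl, with $N_w(0)=0$.

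**Change observability.** Sources in $W^o$ notify the tracker of every change. About the remaining sources, $W^-$, the tracker learns only by crawling. A *policy* chooses crawls using past observations and private randomness.

**Rate constraints.** Allowed crawl rates form a compact convex set $\mathcal K\subset[0,\infty)^W$ that contains a positive vector and is closed under decreasing coordinates. The main example is the *bandwidth constraint* $\sum_w\rho_w\le R$. Politeness constraints (Kolobov et al., 2019b) are another. A policy is *feasible* if its vector of expected crawl counts in $[0,T]$, divided by $T$, approaches $\mathcal K$ as $T\to\infty$. We write $\mathcal K_0=\{\vec\rho\in\mathcal K:\rho_w\le\Delta_w\text{ for }w\in W^o\}$.

**Staleness penalties.** A *penalty* is a nondecreasing function $C$ on the nonnegative integers, normalized by $C(0)=0$ and $C(1)=1$. Its increments are $c_n=C(n)-C(n-1)$, and it is *concave* if they are nonincreasing. The cost of a policy $\pi$ is

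$$J_C^\pi=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\sum_{w\in W}\mu_w\,C(N_w(t))\,dt. \tag{1}$$

**Policy classes.** Given $\vec\rho\in\mathcal K_0$, put $x_w=\Delta_w/\rho_w\in(0,\infty]$. Two policies with these rates will be used.

- The *memoryless* policy crawls $w\in W^-$ at Poisson rate $\rho_w$. It crawls $w\in W^o$ upon each change with probability $1/x_w$.
- The *regular* policy crawls $w\in W^-$ every $1/\rho_w$ time units. It crawls $w\in W^o$ upon its changes numbered $\lfloor x_w\rfloor,\lfloor 2x_w\rfloor,\dots$

In the *memoryless setting*, which is that of Kolobov et al. (2019a), only memoryless policies are allowed. In the *unrestricted setting*, all feasible policies are allowed. We denote the optimal cost in the given setting by $J_C^*$. Statements apply to both settings unless we say otherwise.

**Problem 1.** *[Scheduling for a class $\mathcal C$ of penalties]*

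INPUT: *constraint set $\mathcal K$; vectors $\vec\mu,\vec\Delta>0$.*

OUTPUT: *a policy $\pi$ minimizing $\sup_{C\in\mathcal C}J_C^\pi/J_C^*$.*

## 3. Comparing staleness penalties

In both settings, Problem 1 reduces to choosing a rate vector.

**Proposition 1.** *(a) The memoryless and regular policies with rates $\vec\rho$ have cost*

$$J_C(\vec\rho)=\sum_w\mu_wf_C(x_w),\qquad f_C(x)=\sum_{n\ge1}c_nF_n(x), \tag{2}$$

*where $F_n(\infty)=1$ and $F_n(x)$ depends on the type of source as follows:*

| | $w\in W^-$ | $w\in W^o$ |
|---|---|---|
| memoryless | $\big(x/(1+x)\big)^n$ | $(1-1/x)^n$ |
| regular | $\int_0^1\mathbb P[\mathrm{Poisson}(xu)\ge n]\,du$ | $(1-n/x)^+$ |

*(b) For every feasible policy $\pi$, there is a regular policy with $J_C(\vec\rho)\le J_C^\pi$ for all penalties $C$.*

*Proof.* The Supplement gives the argument, which is standard. Here $F_n$ is the fraction of time the tracker is at least $n$ changes behind. ∎

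From now on, $J_C(\vec\rho)$ refers to memoryless policies in the first setting and to regular ones in the second. We write $s=F_1$ for a source's binary cost and $h=f_H$ for its harmonic cost.

The *growth* of a penalty is $\sup_n nc_n\ge1$. We call $C$ **$H$-dominated** if its growth is $1$, that is, if $c_n\le1/n$ for all $n$. The binary and harmonic penalties are the smallest and largest members of this class. It also contains $H(\min(n,k))$, $2n/(n+1)$, $\sum_{i\le n}i^{-d}$ for $d\ge1$, and their mixtures. Its members need not be concave.

A *harmonic optimum* $\vec\rho^H$ is a minimizer of the convex function $J_H$ over $\mathcal K_0$. One exists and is positive, since $J_H\to\infty$ when any rate tends to zero. In the memoryless setting with a bandwidth constraint, it is the policy computed by the LAMBDACRAWL algorithm of Kolobov et al. (2019a).

For sources in $W^-$, harmonic and binary costs are linked by the identity

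$$x\,h'(x)=s(x), \tag{3}$$

proved in the Supplement. Hence $\partial J_H/\partial\rho_w=-\mu_ws(x_w)/\rho_w$. When $W=W^-$, first-order optimality gives

$$\sum_w\mu_w\,s(x_w^H)\left(\frac{\rho'_w}{\rho^H_w}-1\right)\le0\qquad\text{for all }\vec\rho\,'\in\mathcal K. \tag{4}$$

Under a bandwidth constraint, this says that *each source's share of the bandwidth equals its share of the binary staleness.*

## 4. Optimization under $H$-dominated penalties

### 4.1. Case of incomplete change observations

The central step bounds what one source can gain when its crawl rate is multiplied by $r$.

**Proposition 2.** *For a source in $W^-$, an $H$-dominated penalty $C$, $0<x<\infty$ and $r\ge0$,*

$$3f_C(x)-4f_C(x/r)\le(r-1)\,s(x). \tag{5}$$

*Proof.* The proof, in the Supplement, has two cases. If the new rate lowers binary staleness appreciably, the worst penalty is $H$ itself, and (5) follows from a convexity property of the Lagrangian dual of $h$. Otherwise, we bound the terms that work against (5) by a chord argument. ∎

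The right-hand side of (5) does not depend on $C$, and it is the quantity that (4) controls.

**Proposition 3.** *If $W=W^-$, then every $H$-dominated penalty $C$ satisfies*

$$J_C(\vec\rho^H)\le\tfrac43\,J_C^*.$$

*This remains true if each source has its own $H$-dominated penalty. The constant cannot be lowered, even for the binary penalty with two sources and a bandwidth constraint.*

*Proof.* Given $\vec\rho\,'\in\mathcal K$, apply (5) with $x=x^H_w$ and $r=\rho_w'/\rho_w^H$, multiply by $\mu_w$, and sum. By (4), $3J_C(\vec\rho^H)\le4J_C(\vec\rho\,')$.

For sharpness, take $R=2$, $\vec\Delta=(1/\delta,\delta)$ and $\mu_w=1/s(\Delta_w)$. Both partial derivatives of $J_H$ equal $-1$ at $(1,1)$, so this point is the harmonic optimum. Its binary cost is $2$. The rates $(0,2)$ have binary cost $1/s(1/\delta)+s(\delta/2)/s(\delta)$, which tends to $3/2$ as $\delta\to0$. ∎

Thus the robustness seen in the experiments of Kolobov et al. (2019a) has a worst-case counterpart, independent of the number of sources and of their parameters.

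### 4.2. Case of complete or mixed observations

Notifications let a tracker keep a source perfectly fresh with finite bandwidth. This changes the constant.

**Proposition 4.** *For any partition $W=W^-\cup W^o$, every harmonic optimum satisfies $J_C(\vec\rho^H)\le2J_C^*$ for all $H$-dominated penalties, which may differ between sources. The constant cannot be lowered, even for the binary penalty with two sources and a bandwidth constraint.*

*Proof.* The Supplement proves a source-by-source inequality that replaces (5). ∎

### 4.3. Alternatives to the harmonic objective

Kolobov et al. (2019a) mention logarithms and powers $n^d$, $0<d<1$, as alternatives to $H$ that are harder to optimize. The next result separates the two: logarithms keep a constant-factor guarantee, and powers do not. Neither does any bounded concave penalty.

**Proposition 5.** *Consider the memoryless setting with $W=W^-$ and a bandwidth constraint. Let $S$ be a concave penalty with increments $a_n$, and let $\vec\rho^S$ minimize $J_S$. The following are equivalent:*

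1. *There is $\gamma<\infty$ such that $J_C(\vec\rho^S)\le\gamma J_C^*$ for all instances and all concave $H$-dominated $C$.*
2. $0<\inf_n na_n\le\sup_n na_n<\infty$.

*Proof.* Sufficiency follows from Proposition 2. For necessity, the Supplement uses two-source instances to bound $xf_S'(x)$ above and below, and then transfers these bounds to $na_n$. ∎

## 5. Scheduling beyond harmonic growth

We now ask whether some other schedule, not necessarily optimal for any single penalty, can serve a larger class. In this section $W=W^-$ and the constraint is a bandwidth $R$.

The *price* $\Gamma(\mathcal C)$ of a class is the supremum of the value of Problem 1 over all instances. Let $\mathcal C_A$ be the class of concave penalties with growth at most $A$. The *spread* of an instance is $\sum_w\mu_w/\min_w\mu_w$; for equally important sources, it is $|W|$.

Put $D_w=\Delta_w$ in the memoryless setting and $D_w=\Delta_w/2$ in the unrestricted one. Then $D_w/\rho_w$ is the mean number of missed changes. Define

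$$\beta(k)=\min_{\vec\rho\in\mathcal K}\ \sum_w\frac{\mu_wD_w}{D_w+k\rho_w}. \tag{6}$$

This is a binary-staleness problem, solvable in time $O(|W|\log|W|)$ (Azar et al., 2018).

Under the penalty $\min(n,k)$, a good policy gives up on the sources with the largest ratios $\Delta_w/\mu_w$ and crawls the others at rates proportional to $\sqrt{\mu_w\Delta_w}$. Algorithm 1 hedges over how much importance to give up.

---

**Algorithm 1:** LAYEREDCRAWL: one schedule for many concave penalties

**Input:** $R,\vec\mu,\vec\Delta$; number of layers $L$; base $B>1$; threshold $m_0>0$.
**Output:** crawl rates $\vec\rho$.

1. Sort the sources by nonincreasing $\Delta_w/\mu_w$. Let $M_w$ be the total importance of $w$ and its predecessors.
2. For $j=0,\dots,L-1$, set $U_j=\{w:M_w\le m_0B^j\}$ and $V_j=W\setminus U_j$.
3. Split $R$ into $L+1$ equal shares.
4. Divide one share over $U_0$ in proportion to $\mu_w$.
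5. For each $j$, divide one share over $V_j$ in proportion to $\sqrt{\mu_w\Delta_w}$.
6. Return each source's total. Shares assigned to empty sets stay unused.

---

**Proposition 6.** LAYEREDCRAWL *runs in time $O(|W|(\log|W|+L))$ and has the following guarantees.*

*(a) If $m_0=\beta(1)/A$ and $B^L\ge A(B+L+1)$, then $J_C(\vec\rho)\le\big(B+L+2+\ln(L+2)\big)J_C^*$ for all $C\in\mathcal C_A$.*

*(b) If $m_0=\min_w\mu_w/B$ and the spread is at most $B^{L-2}$, then $J_C(\vec\rho)\le(B+L+1)J_C^*$ for all concave $C$.*

*Proof.* The Supplement shows that for each $k$, some layer gives up on nearly the right amount of importance for $\min(n,k)$. In (a), the growth bound limits the loss on $U_0$. ∎

Splitting the bandwidth $L$ ways turns out to be unavoidable.

**Proposition 7.** *Let $L\ge2$ be an integer, $0<\eta\le1$, $B=1+L/\eta^2$ and $A=B^{L+1}$. Take integers $k_1\ge A$ and $k_j\ge LAk_{j-1}$ for $2\le j\le L$. Let $C_j\in\mathcal C_A$ have increments $c_1=1$, $c_n=A/k_j$ for $2\le n\le k_j$, and $c_n=0$ afterwards. There is an instance with $L$ sources and spread at most $B^L$ on which every policy $\pi$ has*

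$$\max_j\frac{J^\pi_{C_j}}{J^*_{C_j}}\ge\frac{L}{(1+\eta)(1+4\eta)}.$$

*Proof.* In the instance built in the Supplement, $C_j$ calls for spending almost all bandwidth on source $j$. ∎

The two bounds match.

**Proposition 8.** *(a) Let $\bar C$ be a concave penalty with increments $\bar c_n$. The class of concave penalties with $c_n\le\bar c_n$ for all $n$ has finite price if and only if $\bar c_n=O(1/n)$.*

*(b) As $A\to\infty$,*

$$\Gamma(\mathcal C_A)=(1+o(1))\frac{\ln A}{\ln\ln A}.$$

*(c) On instances of spread at most $K$, the class of all concave penalties has price $(1+o(1))\ln K/\ln\ln K$ as $K\to\infty$.*

*Proof.* (a) If $n\bar c_n$ is bounded, apply Proposition 6(a). Otherwise, take $\eta=1$ and any $L$ in Proposition 7, and choose the $k_j$ so that also $k_j\bar c_{k_j}\ge A$. Since $\bar c_n$ is nonincreasing, every $C_j$ lies in the class. Its price is therefore at least $L/10$.

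(b) For the upper bound, use Proposition 6(a) with $B=\ln A/(\ln\ln A)^2$ and $L=\lceil(\ln A+2\ln\ln A)/\ln B\rceil$. For the lower bound, use Proposition 7 with $\eta=1/\ln L$ and the largest $L$ such that $(1+L\ln^2L)^{L+1}\le A$. In both cases $L=(1+o(1))\ln A/\ln\ln A$.

(c) Make the same choices with $K$ in place of $A$, using Proposition 6(b) with two more layers. ∎

## 6. Related work

**Crawl scheduling.** Earlier algorithms optimize one given objective: binary staleness (Cho & Garcia-Molina, 2003; Azar et al., 2018; Busa-Fekete et al., 2025), harmonic staleness (Kolobov et al., 2019a), or accumulated delay (Sia et al., 2007). The square-root rule in Algorithm 1 is the classical optimum for the last of these. The memoryless formulas for $h$ and $s$ appear in Kolobov et al. (2019a). Versions of Proposition 1(b) appear in Cho & Garcia-Molina (2003) and Kolobov et al. (2020), and we claim no novelty for it.

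**Unknown parameters and costs.** Upadhyay et al. (2020) bound the loss due to inaccurate change rates under a known penalty. Kolobov et al. (2020) handle unknown costs when crawls return samples of those costs. Our guarantees need no feedback about the penalty, and they hold for many penalties at the same time.

**Simultaneous approximation.** Goel & Estrin (2003) asked for one routing tree that is good for all concave edge costs, and Goel & Post (2010) achieved a constant factor. Proposition 6 borrows two ideas from this work: decomposing concave functions into the functions $\min(n,k)$, and using geometrically spaced layers. Proposition 8 shows that the analog of Goel and Post's theorem fails for crawling. Sun et al. (2018) give update policies that are optimal for all symmetric nondecreasing age penalties. Unequal importance scores and change rates remove that symmetry.

**Fairness and efficiency.** In the memoryless setting, $-J_H$ is a weighted sum of logarithms of the fractions of time that sources are fresh. The harmonic optimum is thus proportionally fair (Kelly, 1997). Such allocations can retain a vanishing fraction of the best total *utility* (Bertsimas et al., 2011), whereas our bounds concern total *cost*. Combining a variational inequality such as (4) with a pointwise inequality such as (5) is a technique from selfish routing (Roughgarden & Tardos, 2002; Correa et al., 2004), where $4/3$ also arises. The new ingredient is inequality (5), which holds uniformly over penalties.

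## 7. Conclusion

A tracker that minimizes harmonic staleness is within $4/3$ of optimal for every $H$-dominated penalty, and within $2$ if some sources send notifications. No scheduler extends a constant-factor guarantee to a faster-growing concave envelope. This gives a reason to use the harmonic objective even for a tracker that does not regard it as the true cost.

Several questions remain. Our constants are sharp for the harmonic optimum, but we have not determined whether another schedule has a smaller constant on the same class. Our constraints limit average rates rather than the spacing of individual crawls. Finally, Propositions 5–8 do not cover notifications or politeness constraints.

# SUPPLEMENT

## 8. Proofs

**PROOF OF PROPOSITION 1.** Since $C(N)=\sum_nc_n\mathbb 1_{N\ge n}$, it suffices to study the time spent with $N_w\ge n$.

(a) Under a memoryless policy, look backwards from time $t$. For $w\in W^-$, we have $N_w(t)\ge n$ exactly when the last $n$ events of the merged change and crawl processes were changes. For $w\in W^o$, it holds exactly when the last $n$ changes were all ignored. As $t\to\infty$, these probabilities increase to the stated values.

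Under a regular policy with $w\in W^-$, the stated value is the average of $\mathbb P[N_w(t)\ge n]$ over one period. The average over $[0,T]$ converges to this value and never exceeds it.

Under a regular policy with $w\in W^o$, each cycle between crawls contains $k\in\{\lfloor x\rfloor,\lceil x\rceil\}$ inter-change intervals, and $k$ has long-run average $x$. In $(k-n)^+$ of these intervals, $N_w\ge n$. Since $(k-n)^+$ is affine between consecutive integers, the fraction of time is $(x-n)^+/x$.

In each case the limit can be exchanged with the sum over $n$. The first three converge from below, and in the last $N_w$ is bounded. A source that is never crawled has $\mathbb P[N_w(t)\ge n]\uparrow1$.

(b) Fix $w$, $n$ and $T$. Let $Z$ be the number of crawls of $w$ in $[0,T]$, and put $\bar\tau=T/(\mathbb EZ+1)$.

Suppose $w\in W^-$. The crawls cut $[0,T]$ into $Z+1$ gaps $\tau_i$. Changes at $w$ after a gap begins are unobserved until it ends, so they are independent of its length. The expected time with $N_w\ge n$ is therefore $\mathbb E\sum_i\Psi(\tau_i)$, where

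$$\Psi(\tau)=\int_0^\tau\mathbb P[\mathrm{Poisson}(\Delta_wu)\ge n]\,du.$$

This function is convex. Bounding it by its tangent at $\bar\tau$ shows that the expected time is at least $(\mathbb EZ+1)\Psi(\bar\tau)=TF_n(\Delta_w\bar\tau)$.

Suppose $w\in W^o$. At most $n(Z+1)$ changes arrive while $N_w<n$. Their expected number equals $\Delta_w$ times the expected time with $N_w<n$. So the expected time with $N_w\ge n$ is at least $T\big(1-n/(\Delta_w\bar\tau)\big)^+$.

Let $T\to\infty$ along a sequence on which all expected crawl rates converge. The limit lies in $\mathcal K$. Lower each coordinate $w\in W^o$ to $\Delta_w$ if it exceeds that value; the regular policy then has zero cost at $w$. Fatou's lemma gives the claim for all $C$. ∎

For the remaining proofs, we collect some properties of a source in $W^-$. In both settings $F_n(x)=\mathbb P[N\ge n]$ for $N\sim\mathrm{Poisson}(xY)$, where $Y$ is standard exponential (memoryless) or uniform on $[0,1]$ (regular). The probabilities $P_n(x)=\mathbb P[N=n]$ are, respectively,

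$$P_n(x)=\frac{x^n}{(1+x)^{n+1}}\qquad\text{and}\qquad P_n(x)=\frac{\mathbb P[\mathrm{Poisson}(x)\ge n+1]}{x}. \tag{7}$$

**Lemma 1.** *For $0<x<\infty$:*

*(i) $xF_n'(x)=nP_n(x)$, and $xP_n(x)$ is increasing in $x$.*

*(ii) $P_n$ is nonincreasing and $P_n/F_n$ is nondecreasing in $n\ge0$.*

*(iii) If $y=\sqrt{x\,s(x)}$, then $y/x$ is a convex function of $y\in(0,\infty)$.*

*(iv) If $\nu=\mathbb EN$, then $\dfrac{k\nu}{k+\nu}\le\mathbb E\min(N,k)\le\min(k,\nu)$ for all integers $k\ge1$.*

*Proof.* (i) We have $u\frac{d}{du}\mathbb P[\mathrm{Poisson}(u)\ge n]=n\,\mathbb P[\mathrm{Poisson}(u)=n]$. Averaging over $u=xY$ gives the first claim. The second is visible in (7).

(ii) Monotonicity of $P_n$ is also visible in (7). If a positive summable sequence $p_n$ is log-concave and has tail sums $t_n$, then $t_n/p_n=\sum_{j\ge0}p_{n+j}/p_n$ is nonincreasing. So is $t_{n+1}/t_n=1-p_n/t_n$, which means that $t_n$ is log-concave. Applied to the Poisson distribution, this shows that the second sequence in (7) is log-concave; the first is geometric. Applied to $P_n$, it shows that $P_n/F_n$ is nondecreasing and $F_n$ is log-concave.

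(iii) The map $x\mapsto y$ is an increasing bijection of $(0,\infty)$. In the memoryless case $y^2=x^2/(1+x)$, which gives the convex function $y/x=(\sqrt{y^2+4}-y)/2$. In the regular case $y^2=x-1+e^{-x}$, so $dx/dy=2y/(1-e^{-x})$. The partial fraction expansion of $\coth$ gives

$$\frac{d}{dy}\Big(\frac yx\Big)=\frac2{x^2}-\frac{\coth(x/2)}x=-\sum_{k\ge1}\frac4{x^2+4\pi^2k^2},$$

which is increasing.

(iv) The upper bound is immediate. Put $q=\nu/(1+\nu)$. The sequence $\ln(F_n/q^n)$ is concave and vanishes at $n=0$, so $F_n-q^n$ is first nonnegative and then nonpositive. Its sum is $\nu-\nu=0$, so its partial sums are nonnegative. Hence $\sum_{n=1}^kF_n\ge\nu(1-q^k)$. Bernoulli's inequality gives $q^k\le\nu/(\nu+k)$. ∎

By (i), every penalty with bounded increments satisfies

$$xf_C'(x)=\sum_{n\ge1}nc_nP_n(x). \tag{8}$$

This proves (3), and shows that $xf_C'(x)\le As(x)$ when $C$ has growth at most $A$. Part (i) also shows that $F_n(\Delta/\rho)$ is strictly convex in $\rho$, since its derivative is $-(n/\Delta)\,xP_n(x)$ with $x=\Delta/\rho$.

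**PROOF OF PROPOSITION 2.** If $r\le1$, the left-hand side of (5) is at most $-f_C(x)\le-s(x)$, which suffices. Assume $r>1$, and write

$$v=r-1,\qquad G_n(u)=F_n(x/u),\qquad d_n=3G_n(1)-4G_n(r),\qquad\sigma=\frac{s(x/r)}{s(x)}<1.$$

We must show that $\sum_nc_nd_n\le v\,s(x)$. Each $G_n$ is convex and decreases to zero, with $G_n'(u)=-nP_n(x/u)/u$. Therefore

$$\ln\frac{G_n(1)}{G_n(r)}=n\int_1^r\frac{P_n(x/u)}{F_n(x/u)}\,\frac{du}u.$$

By Lemma 1(ii), $G_n(r)/G_n(1)$ is nonincreasing in $n$ and at most $\sigma^n$. So there is $m\ge2$ such that $d_n<0$ for $2\le n<m$ and $d_n\ge0$ for $n\ge m$. Since $c_1=1$ and $0\le c_n\le1/n$,

$$\sum_nc_nd_n\le d_1+\sum_{n\ge m}\frac{d_n}n. \tag{9}$$

*Case 1: $\sigma\le\sqrt3/2$.* Then $\sigma^2\le3/4$, so $m=2$ and the right-hand side of (9) is $3h(x)-4h(x/r)$. Define

$$V(y)=\min_{\xi>0}\left[h(\xi)+\frac{y^2}\xi\right].$$

By (3), the minimizer is the unique $\xi$ with $\xi s(\xi)=y^2$. At this $\xi$,

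$$V(y)=h(\xi)+s(\xi),\qquad V'(y)=2y/\xi.$$

Thus $V(0+)=0$, and $V'$ is convex by Lemma 1(iii).

Now take $y=\sqrt{xs(x)}$. Using $\xi=x/r$ in the definition of $V(y/2)$, and the identity $yV'(y)=2s(x)$, we get

$$4h(x/r)+r\,s(x)\ge4V(y/2),\qquad3h(x)+s(x)=3V(y)-yV'(y).$$

It therefore suffices to show that

$$4V(y/2)-3V(y)+yV'(y)=\int_0^{y/2}V'-3\int_{y/2}^yV'+yV'(y)\ \ge\ 0.$$

The middle expression vanishes if $V'$ is replaced by any affine function. Subtract from $V'$ the affine function that agrees with it at $y/2$ and $y$. By convexity, the difference is nonnegative on $(0,y/2]$, nonpositive on $[y/2,y]$, and zero at $y$. This proves the inequality.

*Case 2: $\sigma>\sqrt3/2$.* Summing $G_n(z)/n=\int_z^\infty P_n(x/u)\,du/u$ over $n\ge m$ gives

$$\sum_{n\ge m}\frac{d_n}n=3\int_1^rG_m(u)\frac{du}u-\int_r^\infty G_m(u)\frac{du}u.$$

Let $\ell(u)=\alpha(1-u/a)$ be the affine function that agrees with $G_m$ at $1$ and $r$. Here $\alpha>0$ and $a>r$. By convexity, $G_m\le\ell$ on $[1,r]$ and $G_m\ge\max(\ell,0)$ on $[r,\infty)$. Integrating,

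$$\sum_{n\ge m}\frac{d_n}n\le\alpha\left[4\ln r-\Big(\ln a-1+\frac{4r-3}a\Big)\right]\le\alpha\,\psi(v), \tag{10}$$

where $\psi(v)=4\ln(1+v)-\ln(1+4v)$. The last step holds because the term in round brackets is minimized at $a=4r-3$.

To bound $\alpha$, put

$$e_n=\frac{G_n(1)-G_n(r)}{nv}=\frac1v\int_1^rP_n(x/u)\frac{du}u.$$

Lemma 1(i) gives $e_n\le P_n(x)$, and Lemma 1(ii) shows that $e_n$ is nonincreasing. Hence

$$\alpha=F_m(x)+me_m\le F_m(x)+\sum_{n=1}^{m-1}P_n(x)+e_1=s(x)\Big(1+\frac{1-\sigma}v\Big). \tag{11}$$

We need two bounds on $\psi$, which has $\psi(0)=0$ and $\psi'(v)=12v/\big((1+v)(1+4v)\big)$.

- Since $(1+v)(1+4v)-9v=(2v-1)^2\ge0$, we have $0\le\psi(v)\le4v/3$.
- The derivative of $\psi(v)-v$ has the sign of $-(4v^2-7v+1)$. So its maximum on $[0,\infty)$ is at $0$ or at $(7+\sqrt{33})/8$, where the values are $0$ and $0.220\ldots$ Thus $\psi(v)\le v+1/4$.

Finally, $d_1=(3-4\sigma)s(x)$. Combining (9), (10) and (11),

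$$\frac{\sum_nc_nd_n}{s(x)}\le3-4\sigma+\Big(v+\frac14\Big)+\frac43(1-\sigma)=v-\frac34+\frac{16}3(1-\sigma)<v,$$

because $1-\sigma<1-\sqrt3/2<9/64$. ∎

**PROOF OF PROPOSITION 4.** Let $\vec\rho=\vec\rho^H$ and $\vec\rho\,'\in\mathcal K_0$. The harmonic cost of each source is convex in its rate. For $w\in W^o$ and $p=\rho_w/\Delta_w$, this cost is $-\ln p$ (memoryless) or $\sum_n(1/n-p)^+$ (regular).

Let $g_w$ be the right derivative at $t=0$ of the harmonic cost of $w$ at rate $\rho_w+t(\rho_w'-\rho_w)$. Optimality gives $\sum_w\mu_wg_w\ge0$. It suffices to prove, for each source, that

$$f_C(x_w)-2f_C(x'_w)\le-g_w. \tag{12}$$

If $\rho'_w\ge\rho_w$, then $f_C(x_w)-f_C(x_w')\le h(x_w)-h(x_w')\le-g_w$. The first inequality uses $c_n\le1/n$ and the monotonicity of $F_n$. The second uses convexity.

If $\rho'_w<\rho_w$, the left-hand side of (12) is at most $-f_C(x_w')\le-s(x_w')$, so we need $g_w\le s(x_w')$. For $w\in W^-$, Equation (3) gives $g_w=(1-\rho_w'/\rho_w)s(x_w)\le s(x_w')$. For $w\in W^o$, the left derivative of the harmonic cost in $p$ is $-1/p$ or $-\lfloor1/p\rfloor$. With $p'=\rho'_w/\Delta_w$, this gives $g_w\le(p-p')/p\le1-p'=s(x_w')$.

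For sharpness, take an integer $M\ge2$ and two sources in $W^o$ with $\vec\Delta=(M+\frac12,M+1)$ and $R=M+1$. Let $\vec\mu=(1,M)$ in the memoryless setting and $\vec\mu=(1+\frac1{2M},M+1)$ in the unrestricted one. In each case both partial derivatives of $J_H$ equal $-1$ at $(1,M)$, so this is a harmonic optimum. As $M\to\infty$ its binary cost tends to $2$, while that of $(0,M+1)$ tends to $1$. ∎

**PROOF OF PROPOSITION 5.** Put $\varphi(x)=xf_S'(x)=\sum_nna_nP_n(x)$, so that $\partial J_S/\partial\rho_w=-\mu_w\varphi(x_w)/\rho_w$.

*(2) implies (1).* Let $\kappa=\sup na_n/\inf na_n$. Since $S$ is unbounded, $\vec\rho^S$ is positive. For $\vec\rho\,'\in\mathcal K$ and $r_w=\rho_w'/\rho_w^S$, optimality gives $\sum_w\mu_w\varphi(x_w^S)(r_w-1)\le0$. The ratio $\varphi/s$ lies between $\inf na_n$ and $\sup na_n$, so

$$\sum_w\mu_ws(x^S_w)\,(r_w/\kappa-1)\le0.$$

Proposition 2 now gives $J_C(\vec\rho^S)\le\frac43J_C(\vec\rho\,'/\kappa)$. Since $xf_C'\le s\le f_C$, we have $f_C(\kappa x)\le\kappa f_C(x)$. Thus $\gamma=4\kappa/3$ works.

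*(1) implies (2).* By strict convexity, a positive vector with $\rho_w=\mu_w\varphi(x_w)$ for all $w$ is the unique minimizer of $J_S$ for $R=\sum_w\rho_w$. Fix $x\ge1$ and put $\Phi=\varphi(x)$. We build two such instances. In both, source 1 has $\mu_1=1$, $\Delta_1=x\Phi$ and $\rho_1=\Phi$.

*Upper bound on $\varphi$.* Let source 2 have $\rho_2=\sqrt\Phi$, $\Delta_2=\delta\sqrt\Phi$ and $\mu_2=\sqrt\Phi/\varphi(\delta)$. Since $P_1(\delta)\le\varphi(\delta)\le\delta$, we have $\varphi(\delta)\sim s(\delta)\sim\delta$ as $\delta\to0$. The binary cost of $\vec\rho^S$ is at least $\mu_2s(\delta)$, which tends to $\sqrt\Phi$. Giving all bandwidth to source 2 costs at most $1+\mu_2\Delta_2/R$, which tends to $1+\Phi/(\Phi+\sqrt\Phi)<2$. Hence $\varphi(x)\le4\gamma^2$.

*Lower bound on $\varphi$.* Let source 2 instead have $\mu_2=1$ and $\Delta_2=\rho_2=\varphi(1)\ge1/4$. Put $k=\max(1,x\Phi)$. Define a concave $H$-dominated penalty by $c_1=1$ and $c_n=1/\max(n,k)$ for $n\ge2$. It satisfies $C(n)\le1+n/k$. Splitting the bandwidth equally gives $x_1\le8k$ and $x_2\le2$, so $J_C^*\le12$. On the other hand, $F_n(x)\ge1/e$ for $n\le x$, so

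$$12\gamma\ge J_C(\vec\rho^S)\ge\frac1e\sum_{k\le n\le x}\frac1n\ge\frac1e\ln\frac x{2k}.$$

With $c=\frac12e^{-12e\gamma}$, this reads $\min(x,1/\Phi)\le1/c$. Hence $\varphi(x)\ge c$ whenever $x>1/c$.

*Bounds on the increments.* For $i\le n$ we have $a_i\ge a_n$ and $P_i(n)\ge1/(e(n+1))$. Thus $\varphi(n)\ge na_n/(2e)$, and $na_n\le A:=8e\gamma^2$. Next, splitting the series for $\varphi$ at $n$ and using $P_i(x)\le1/x$ gives $\varphi(x)\le An/x+a_nx$. Taking $x=2An/c$ yields $na_n\ge c^2/(4A)$. ∎

**PROOF OF PROPOSITION 6.** The running time covers one sort, the computation of $\beta(1)$, and $L+1$ passes over the sources. Put $Q=B+L+1$ and $\varepsilon=B/Q$. Let $\mu(U)$ denote the total importance of a set $U$, and fix a competitor $\vec\rho\,'\in\mathcal K$.

*Sources in $V_0$.* First consider the penalty $\min(n,k)$. By Lemma 1(iv), the competitor's cost is at least $k\beta(k)$.

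Let $\vec\rho^{(k)}$ attain the minimum in (6), and put $q_w=D_w/(D_w+k\rho_w^{(k)})$. The Karush–Kuhn–Tucker conditions give $q_w=\min(1,\theta\sqrt{D_w/\mu_w})$ for some $\theta>0$. Hence $Z=\{w:q_w>\varepsilon\}$ is a prefix of the algorithm's ordering. Moreover,

$$\mu(Z)\le\frac1\varepsilon\sum_{w\in Z}\mu_wq_w\le\frac{Q\,\beta(1)}B.$$

In case (a), the right-hand side is at most $m_0B^{L-1}$. In case (b), $\mu(Z)\le\mu(W)\le m_0B^{L-1}$. So there is a smallest $j\in\{0,\dots,L-1\}$ with $\mu(Z)\le m_0B^j$. For this $j$ we have $Z\subseteq U_j$ and $\mu(U_j\setminus U_0)\le B\mu(Z)$.

Under the algorithm's rates, the sources in $U_j\setminus U_0$ therefore cost at most

$$kB\mu(Z)\le Qk\sum_{w\in Z}\mu_wq_w.$$

The sources in $V_j$ receive layer $j$'s share. By Lemma 1(iv) and the Cauchy–Schwarz inequality, they cost at most

$$\frac{L+1}R\Big(\sum_{w\in V_j}\sqrt{\mu_wD_w}\Big)^2\le(L+1)\sum_{w\in V_j}\frac{\mu_wD_w}{\rho_w^{(k)}}=(L+1)\sum_{w\in V_j}\frac{k\mu_wq_w}{1-q_w}\le Qk\sum_{w\in V_j}\mu_wq_w.$$

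The last step uses $q_w\le\varepsilon$ on $V_j$. Since $Z$ and $V_j$ are disjoint, the total cost on $V_0$ is at most $Qk\beta(k)$. This is at most $Q$ times the competitor's cost.

For a general concave $C$, each truncation $C(\min(n,k'))$ is a nonnegative combination of the functions $\min(n,k)$. By linearity and monotone convergence, the cost on $V_0$ is at most $QJ_C(\vec\rho\,')$. In case (b), $U_0$ is empty and the proof is complete.

*Sources in $U_0$, in case (a).* Put $r_w=\rho_w'/\rho_w$. Line 4 of the algorithm ensures that $\sum_{w\in U_0}\mu_wr_w\le(L+1)\mu(U_0)$. By (8), $xf_C'(x)\le A$, so $f_C(x_w)\le f_C(x_w')+A\ln(1+r_w)$. By Jensen's inequality, the cost on $U_0$ is at most

$$J_C(\vec\rho\,')+A\mu(U_0)\ln(L+2).$$

Finally, $A\mu(U_0)\le\beta(1)\le J_C(\vec\rho\,')$, because $C(n)\ge\min(n,1)$. Adding the bounds for $V_0$ and $U_0$ proves (a). ∎

**PROOF OF PROPOSITION 7.** Put $\varepsilon=\eta/L$. Take $R=1$ and sources $j=1,\dots,L$ with $\mu_j=B^{-j}$ and $D_j=\varepsilon k_j$. Their total importance is at most $1$, and their spread is at most $B^L$. The penalties satisfy

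$$\frac A{k_j}\min(n,k_j)\le C_j(n)\le1+\frac A{k_j}\min(n,k_j).$$

By Proposition 1, it suffices to consider a policy given by a rate vector $\vec\rho$. Some source $j$ has $\rho_j\le1/L$, so its mean number of missed changes is at least $\eta k_j$. Lemma 1(iv) gives

$$J_{C_j}(\vec\rho)\ge A\mu_j\,\frac\eta{1+\eta}. \tag{13}$$

Compare this with giving rate $1-\varepsilon$ to source $j$, rate $\varepsilon/L$ to each source $i<j$, and nothing to the rest. Each source $i<j$ then misses $Lk_i\le k_j/A$ changes on average. The sources $i>j$ have total importance at most $\mu_j/(B-1)=\mu_j\varepsilon\eta$. By Lemma 1(iv),

$$J^*_{C_j}\le2+A\mu_j\Big(\frac\varepsilon{1-\varepsilon}+\varepsilon\eta\Big)\le A\mu_j\varepsilon\,(1+4\eta). \tag{14}$$

The last step uses $A\mu_j\varepsilon\eta\ge B/(B-1)>1$ and $1/(1-\varepsilon)\le1+2\varepsilon\le1+\eta$. Dividing (13) by (14) completes the proof. ∎
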